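# A Short Proof of the Capacity Theorem for Exponential Correlation Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short, elementary proof of the theorem of Chiueh and Goodman on the storage capacity of the exponential correlation associative memory (ECAM), with both of its capacity formulas and all of its constants. The theorem concerns random $N$-bit memory patterns, a fixed base $a>1$, and a given input lying $\rho N<N/2$ bits from its nearest memory pattern. The number of patterns is essentially inversely proportional to a large constant $T$; we need only $T>a^2/2$. One comparison with a binomial distribution controls both the mean and the variance of the total weight of the competing patterns, and Chebyshev's inequality finishes the proof. The conclusion is stronger than the original one: a single iteration recalls all $N$ bits, except with probability $O(N^{-1/2})$. We also show that for large $a$ and small $\rho>0$ a lower bound on $T$ of order $a^2$ is necessary, and that the normal approximation in the original proof fails when $\rho>(1+a^2)^{-1}$.

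## I. INTRODUCTION

The Hopfield memory [1] with $N$ neurons can recall exactly only on the order of $N/\log N$ random patterns [2]. Sphere packing, by contrast, leaves room for about $2^{N(1-\mathcal H(\rho))}$ patterns when $\rho N$ errors are to be corrected [3], where $\mathcal H$ is the binary entropy function. Chiueh and Goodman [4] weighted each memory pattern by an exponential of its correlation with the input, and called the resulting network the exponential correlation associative memory (ECAM). Their main result [4, Theorem 3] gives the ECAM an exponential capacity, which attains the sphere-packing exponent when $\rho\ge(1+a^2)^{-1}$, where $a$ is the base of the exponential. Their proof finds the distribution of the signed noise at one neuron, bounds two of its moments by the Chernoff method in each of two parameter ranges, and then treats the noise as normally distributed.

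Wilson and Hancock [5] later studied recall from corrupted inputs in these networks. Demircigil *et al.* [6] proved exponential capacity for a closely related update rule with base $e$, by splitting the patterns according to their overlaps and applying large-deviation estimates. Their theorem covers all memory patterns simultaneously, but only below half the sphere-packing exponent, so it does not contain that of [4]. Lucibello and Mézard [7] analyzed Gaussian and spherical patterns through the random energy model, where two parameter ranges and the second-moment method also arise. The signal-to-noise calculations for binary exponential models in [8] and [9] again use a normal approximation, and [8] points out that it can be poor for finite networks. We know of no later proof of the theorem of [4] as stated.

The proof in this paper rests on two observations. First, the two capacity formulas of [4] are one formula in terms of a biased coin, so that a single inequality handles both moments in both ranges. Second, the variance of the noise relative to the signal, which [4] bounds by a constant, actually tends to zero. No information about the shape of the noise distribution is therefore needed.

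The individual tools are known. The probability model, the use of two moments, and (implicitly, through the Chernoff parameters) the bias of the coin come from [4]. Discarding the signs of the noise terms is a step in [6]. Gaining a factor $N^{-1/2}$ over a Chernoff bound by means of a geometric series is familiar from Bahadur and Ranga Rao [10] and from [11, Lemma 47]. Our argument does not rely on any result of these papers.

Section II describes the model. Section III states and proves the capacity theorem. Section IV, which is not needed for that proof, examines the hypotheses of the theorem and the normal approximation.

## II. A MODEL FOR ONE-STEP RECALL IN THE ECAM

An ECAM with base $a>1$ and memory patterns $u^{(1)},\dots,u^{(M)}\in\{-1,+1\}^N$ sends the current state $x$ to the next state

$$
x'=\operatorname{sgn}\Big\{\sum_{k=1}^{M}a^{\langle u^{(k)},x\rangle}\,u^{(k)}\Big\}. \tag{1}
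$$

The sign is taken componentwise, and its value at zero will not matter. If $d_k$ is the Hamming distance from $u^{(k)}$ to $x$, then $\langle u^{(k)},x\rangle=N-2d_k$.

We use the probability model of [4, Appendix II]. Let $0\le\rho<1/2$ be such that $r=\rho N$ is an integer, and put

$$
s=r+1,\qquad \rho'=s/N=\rho+1/N .
$$

The input $x$ and its nearest memory pattern $u^{(1)}$ are given, with $d_1=r$. The other $M-1$ patterns, which we call *competitors*, are independent and uniformly distributed over the $K$ patterns at distance at least $s$ from $x$. Thus the distance $d$ of a competitor satisfies

$$
\operatorname{Prob}[d=j]=\frac1K\binom Nj\quad(s\le j\le N),\qquad K\ge2^{N-1}. \tag{2}
$$

The bound on $K$ holds because the distances from $x$ to $u$ and to $-u$ add up to $N>2r$, so at least one of them exceeds $r$.

The *bit-error probability* is $P_e=\max_i\operatorname{Prob}[x'_i\ne u^{(1)}_i]$. It is at most $\operatorname{Prob}[x'\neq u^{(1)}]$.

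## III. THE STORAGE CAPACITY OF THE ECAM

We need one standard fact, that no value of a binomial random variable is very likely.

**Lemma 1:** Let $0<p<1$, $q=1-p$, and $b_j=\binom Nj p^jq^{N-j}$. Then

$$
\beta:=\max_j b_j\le\frac{1}{\sqrt{4(N+1)pq}} .
$$

*Proof:* A short proof is given in Appendix I.

The next theorem contains [4, Theorem 3]. There $T$ is assumed to be large, and this is used in the form $a^2/(2T)\ll1$ [4, (12) and (15)]. We require only $a^2/(2T)<1$.

**Theorem 2:** Let $a>1$, $T>a^2/2$, and $N\ge2$. In the model of Section II, let the number $M$ of memory patterns be at most

$$
M(N)=
\begin{cases}
\dfrac{a^4}{4T}\,2^{N(1-\mathcal H(\rho'))}+1, & \text{if }\rho'\ge(1+a^2)^{-1},\\[2ex]
\dfrac{a^4}{4T}\,2^N\big[(1+a^{-2})\,a^{2\rho'}\big]^{-N}+1, & \text{if }\rho'<(1+a^2)^{-1}.
\end{cases} \tag{3}
$$

Then, with $\delta=a^2/(2T)$,

$$
P_e\le\operatorname{Prob}[x'\ne u^{(1)}]\le\frac{C}{\sqrt N},
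\qquad C=\frac{\delta\sqrt{1+a^2}}{(1-\delta)^2(a^2-1)} . \tag{4}
$$

In particular, for fixed $a$ and $T$ we have $P_e<(4\pi T)^{-1/2}e^{-T}$ for all sufficiently large $N$, uniformly in $\rho$.

*Proof:* Relative to the weight of $u^{(1)}$ in (1), the $k$th pattern has weight $y_k=a^{-2(d_k-r)}$. Let

$$
S=y_2+\cdots+y_M .
$$

If $S<1$, then $u^{(1)}$ outweighs all competitors together in every component, and $x'=u^{(1)}$. It is therefore enough to bound $\operatorname{Prob}[S\ge1]$.

Put $p=\max\{\rho',(1+a^2)^{-1}\}$, and take $q$, $b_j$, and $\beta$ as in Lemma 1. Then $a^{-2}\le p/q$. The product $p^sq^{N-s}$ equals $2^{-N\mathcal H(\rho')}$ if $p=\rho'$, and $(1+a^{-2})^{-N}a^{-2s}$ if $p=(1+a^2)^{-1}$. Both lines of (3) thus read

$$
M(N)-1=\frac{a^4}{4T}\,2^Np^sq^{N-s}. \tag{5}
$$

For $s\le j\le N$ we have $a^{-2(j-r)}\le a^{-2}(p/q)^{j-s}$, so (2) and (5) give

$$
(M-1)\operatorname{Prob}[d=j]\;a^{-2(j-r)}
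\le\frac{a^2}{2T}\binom Nj p^sq^{N-s}\Big(\frac pq\Big)^{j-s}
=\delta\,b_j. \tag{6}
$$

Summing (6) over $j$ yields $E[S]\le\delta<1$. Multiplying (6) by $a^{-2(j-r)}$ before summing, and using the independence of the competitors, yields

$$
\operatorname{Var}[S]\le\sum_{k=2}^M E[y_k^2]
\le\delta\beta\sum_{j>r}a^{-2(j-r)}
\le\frac{\delta\beta}{a^2-1}. \tag{7}
$$

By Chebyshev's inequality,

$$
\operatorname{Prob}[S\ge1]\le\frac{\delta\beta}{(1-\delta)^2(a^2-1)} .
$$

Finally, $\rho'\le(N+1)/(2N)\le3/4$, so $q\ge1/4$, while $p\ge(1+a^2)^{-1}$. Lemma 1 gives $\beta\le\sqrt{(1+a^2)/N}$, and (4) follows. ∎

Inequality (6) replaces the computation of the signed noise distribution and the four Chernoff estimates of [4]. The factor $\beta$ in (7) replaces the remaining steps there, namely the neglect of the mean, the central limit theorem, and the asymptotic formula for the normal tail. The Chernoff method loses this factor and bounds the relative variance by the constant $1/(2T)$. From that bound, Chebyshev's inequality would give an error probability of order only $1/T$.

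## IV. THE HYPOTHESES AND THE NORMAL APPROXIMATION

Throughout this section $a$, $T$, and $\rho$ are fixed, and $N\to\infty$ through values for which $\rho N$ is an integer. Then $p$ converges to a limit smaller than $1/2$.

The model of Section II stipulates that $u^{(1)}$ is strictly nearer to $x$ than every competitor. This stipulation can be removed.

**Corollary 3:** Let $T>a^2/2$ and $M\le M(N)$. Let $x$ be a given pattern at distance $\rho N<N/2$ from $u^{(1)}$, and let the competitors be independent and uniform on all of $\{-1,+1\}^N$. Then $\operatorname{Prob}[x'\ne u^{(1)}]=O(N^{-1/2})$.

*Proof:* By (5), for large $N$ the probability that some competitor lies within distance $r$ of $x$ is at most

$$
(M-1)\,2^{-N}\sum_{j\le r}\binom Nj
\le\frac{a^4}{4T}\sum_{j\le r}b_j\Big(\frac pq\Big)^{s-j}
\le\frac{a^4}{4T}\cdot\frac{\beta p}{q-p}=O(N^{-1/2}).
$$

Conditioned on the complementary event, the competitors follow the model of Section II, and Theorem 2 applies. ∎

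The same conclusion holds if ties for the nearest pattern are allowed, since this amounts to conditioning on an event whose probability tends to one.

We now return to the model of Section II. For a position $i$ at which $x$ and $u^{(1)}$ differ, define

$$
W=\sum_{k=2}^M y_k\,x_i\,u^{(k)}_i .
$$

This is the noise variable $w$ of [4] divided by the signal $a^{N-2r}$. Since $x_i'=\operatorname{sgn}\{x_i(W-1)\}$, the bit remains wrong whenever $W>1$.

**Theorem 4:** Let $T>0$ and $M=\lfloor M(N)\rfloor$.

1. If $0<\rho<(1+a^2)^{-1}$ and $4T<a^2(a^2-1)/(a^2+1)$, then $P_e\to1$.
2. If $(1+a^2)^{-1}<\rho<1/2$, then $(W-E[W])/\sqrt{\operatorname{Var}[W]}\to0$ in probability.

*Proof:* The details are in Appendix II.

By the first part, a threshold for $T$ that is valid for all $\rho$ must grow at least like $a^2/4$ as $a\to\infty$. The condition $T>a^2/2$ is thus asymptotically within a factor of two of the best possible.

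By the second part, the standardized noise has no normal limit in the interior of the range where the sphere-packing exponent is attained. The noise is a sum of independent, identically distributed terms, but their distribution changes with $N$, and the central limit theorem invoked in [4] does not apply there. Theorem 2 shows that the conclusion drawn in [4] is nevertheless correct.

## V. CONCLUSION

We have derived the capacity theorem of Chiueh and Goodman from one binomial comparison and Chebyshev's inequality. For a fixed base $a>1$, fixed $T>a^2/2$, and the same number of random patterns as in [4], a given input at distance $\rho N<N/2$ from its nearest memory pattern is corrected completely in one iteration with probability $1-O(N^{-1/2})$. As in [4], this is a statement about each given input, and not about all inputs simultaneously.

## APPENDIX I

*Proof of Lemma 1:* The argument uses the classical identity behind de Moivre's formula for the mean absolute deviation of the binomial distribution (see [12]). Let $X$ be binomial with parameters $N+1$ and $p$, and put $b_{-1}=b_{N+1}=0$. For $0\le j\le N+1$,

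$$
b_j-b_{j-1}
=\operatorname{Prob}[X=j]\left(\frac{N+1-j}{(N+1)q}-\frac{j}{(N+1)p}\right)
=\operatorname{Prob}[X=j]\;\frac{(N+1)p-j}{(N+1)pq}. \tag{8}
$$

The sequence $b_{-1},\dots,b_{N+1}$ starts at $0$, reaches $\beta$, and returns to $0$. Hence, by the Cauchy–Schwarz inequality,

$$
2\beta\le\sum_{j=0}^{N+1}|b_j-b_{j-1}|
=\frac{E\,|X-E[X]|}{\operatorname{Var}[X]}
\le\frac1{\sqrt{(N+1)pq}} .\qquad ∎
$$

## APPENDIX II

*Proof of Theorem 4:* The exact form of (6) is

$$
(M-1)\operatorname{Prob}[d=j]\;a^{-2(j-r)}=\gamma\,b_j\,\theta^{\,j-s}\qquad(s\le j\le N), \tag{9}
$$

where

$$
\theta=\frac{q}{a^2p},\qquad \gamma=\frac{M-1}{a^2Kp^sq^{N-s}} .
$$

For large $N$ we have $p<q$ and $s\le pN$, so $2^Np^sq^{N-s}\ge2^{N(1-\mathcal H(p))}\to\infty$. Rounding $M(N)$ down therefore changes (5) by a factor tending to one. Also $K/2^N\to1$ by the law of large numbers. Hence $\gamma\to a^2/(4T)$.

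The estimate (7) and the bound on $\beta$ did not use $\delta<1$. For every $T>0$, therefore,

$$
\operatorname{Var}[W]\le\sum_{k=2}^ME[y_k^2]\to0. \tag{10}
$$

*Part 1.* For large $N$ we have $p=(1+a^2)^{-1}$ and $\theta=1$. Given $d_k=j$, the product $x_iu_i^{(k)}$ has mean $1-2j/N$. By (9) and the law of large numbers, and because $\rho<p$,

$$
E[W]=\gamma\sum_{j=s}^N b_j\Big(1-\frac{2j}N\Big)
\longrightarrow\frac{a^2}{4T}(1-2p)=\frac{a^2(a^2-1)}{4T(a^2+1)}>1 .
$$

Chebyshev's inequality and (10) give $\operatorname{Prob}[W>1]\to1$, so $P_e\to1$.

*Part 2.* Here $p=s/N$ and $\theta\le\theta_0:=(1-\rho)/(a^2\rho)<1$. Summing (9) gives

$$
E|W|\le E[S]\le\frac{\gamma\beta}{1-\theta_0}=O(\beta).
$$

Since $(N+1)p=s+p$ lies strictly between $s$ and $s+1$, identity (8) shows that $b_s=\beta$. Keeping only the term $j=s$ in the second moment, we obtain from (9)

$$
\operatorname{Var}[W]=\sum_{k=2}^ME[y_k^2]-\frac{(E[W])^2}{M-1}\ge\gamma a^{-2}\beta-O(\beta^2).
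$$

It follows that $E\,|W-E[W]|\big/\sqrt{\operatorname{Var}[W]}=O(\sqrt\beta)\to0$, which implies convergence in probability. ∎
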